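\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}

\title{Size of direct algebraic solutions of weighted minimax location problems with Chebyshev and rectilinear distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\maketitle

\begin{abstract}
We consider weighted minimax single-facility location problems with $m$ given points in $\mathbb{R}^{n}$, and ask how many operations of tropical algebra a closed-form expression for the minimum must contain. For the constrained Chebyshev problem with distinct weights and $m\geq n\geq2$, we determine the least size of a division-free expression up to an absolute constant factor. The known solution of size $O(m^{2}n^{2})$ turns out to be optimal for generic coefficients in the constraints, and too long by a factor of order $n$ for unit coefficients. For a fixed polyhedral distance and location area, the least size for generic weights is $\Theta(m^{\eta})$, where $\eta$ is a Helly number. This gives $\Theta(m^{n+1})$ for rectilinear distance in every dimension $n\geq3$, and identifies all polyhedral areas in which Chebyshev location has a quadratic division-free solution. Finally, we show that division alone does not remove the quadratic growth, whereas division together with the reuse of intermediate results reduces the size for Chebyshev location to $O(n^{3}+n^{2}m\log^{3}m)$ for arbitrary real weights.
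\\

\textbf{Key-Words:} tropical optimization, single-facility location problem, closed-form solution, tropical circuit, Helly number
\\

\textbf{MSC (2020):} 90C24, 15A80, 90B85, 68Q17, 52A35
\end{abstract}

\section{Introduction}

Minimax location problems go back to Sylvester's question on the smallest circle that encloses given points. With Chebyshev or rectilinear distance they are linear programs, and in a fixed dimension they can be solved in time linear in the number of points \cite{Megiddo1984}. A separate line of research looks for direct solutions, which express the optimum explicitly through the data. Tropical algebra, built on maximum and ordinary summation, is a natural language for such expressions \cite{Heidergott2006}.

Given points $\bm{p}_{j}=(p_{1j},\ldots,p_{nj})^{T}$, weights $w_{j}>0$, addends $h_{j}$, bounds $d_{j}>0$ and a location area $S\subseteq\mathbb{R}^{n}$, the problem is
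\begin{equation}
\begin{aligned}
&\text{min}&&\max_{1\leq j\leq m}(w_{j}\mathrm{d}(\bm{x},\bm{p}_{j})+h_{j});\\
&\text{s.~t.}&&\mathrm{d}(\bm{x},\bm{p}_{j})\leq d_{j},\quad j=1,\ldots,m;\qquad\bm{x}\in S.
\end{aligned}
\label{P}
\end{equation}
We denote its minimum by $\theta$. The main examples of $\mathrm{d}$ are the Chebyshev distance $\max_{i}|x_{i}-p_{i}|$ and the rectilinear distance $\sum_{i}|x_{i}-p_{i}|$.

For equal weights, direct solutions of length linear in $m$ are known from geometric arguments \cite{Elzinga1972,Francis1972} and from tropical algebra \cite{Krivulin2014,Krivulin2017}. Krivulin \cite{Krivulin2020} solved the Chebyshev problem with arbitrary weights in the area
\begin{equation}
S=\{\bm{x}\mid b_{ik}+c_{k}x_{k}\leq c_{i}x_{i},\ f_{i}\leq x_{i}\leq g_{i},\ 1\leq i,k\leq n\},
\label{S}
\end{equation}
where $c_{i}\ne0$ and $f_{i}\leq g_{i}$, and derived from it solutions of planar rectilinear problems. His expression for $\theta$ runs over all pairs of points and takes $O(m^{2}n^{2})$ operations, after which the description of all optimal sites takes only $O(mn+n^{2})$ more. He proposed higher-dimensional rectilinear problems and new constraints for further study. It does not seem to have been asked whether the weights really force this passage from single points to pairs.

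Lower bounds for tropical computations originate in the work of Jerrum and Snir \cite{Jerrum1982}; see also \cite{Jukna2023}. Weights enter a tropical expression as real exponents, which the classical arguments do not allow. The closest earlier work is that of Hertrich and Stargalla \cite{Hertrich2026}, who admit positive real exponents and prove exponential bounds for assignments and directed spanning trees. Our lower bounds for division-free expressions use a variant of their decomposition of Newton polytopes. That division can shorten tropical computations is known from the example of spanning trees \cite{Fomin2016}.

In this paper, we determine what the weights cost. We first find the optimal size of a division-free solution in the area \eqref{S}, for all distinct weights and all coefficients $c_{i}$, provided that $m\geq n\geq2$. We then treat an arbitrary polyhedral distance and area, and show that for generic weights the exponent of $m$ equals a Helly number. For instance, rectilinear location in three dimensions requires order $m^{4}$ operations, against order $m$ for equal weights. The last part concerns division. A formula written out in full stays quadratic even if it uses division. If intermediate results may also be reused, however, the Chebyshev problem has an exact solution of size almost linear in $m$, without any comparison-dependent branching.

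\section{Elements of Tropical Algebra}

In $(\max,+)$-algebra, addition is $x\oplus y=\max(x,y)$, multiplication is $x\otimes y=x+y$, and the power of $x$ with a real exponent $\alpha$ is the ordinary product $\alpha x$. Division is thus ordinary subtraction. When we count additions or speak of division, we mean the tropical operations, but we write all expressions in conventional notation.

If a matrix $\bm{B}=(b_{ik})$ of order $n$ has no cycle of positive weight, the entry $b_{ik}^{\ast}$ of its Kleene star $\bm{B}^{\ast}$ is the greatest weight of a path from $i$ to $k$, the empty path having weight zero. The Floyd--Warshall algorithm obtains $\bm{B}^{\ast}$ by $O(n^{3})$ additions and multiplications.

A \emph{circuit} is a finite sequence of additions, multiplications and powers with fixed real exponents, each applied to inputs, real constants or earlier results. Its \emph{size} is the number of operations. It is \emph{division-free} if negative exponents are applied to inputs only, and it is a \emph{formula} if every intermediate result is used once. A \emph{direct solution} of \eqref{P} is a circuit that returns $\theta$ for all real inputs with consistent constraints. The inputs are $p_{ij}$, $h_{j}$, $d_{j}$ and, in the case of \eqref{S}, also $b_{ik}$, $f_{i}$, $g_{i}$. The circuit, including its exponents and constants, may depend in any way on the remaining parameters, in particular on $w_{j}$ and $c_{i}$.

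We now derive the tool for our lower bounds. Let $Q$ be a polytope in a nonnegative orthant, $\varphi(\bm{z})=\max_{\bm{\mu}\in Q}\bm{\mu}^{T}\bm{z}$ its support function, and $\Lambda$ a linear map that is constant on $Q$. Suppose that the sets of coordinates are divided into \emph{large} and \emph{small} ones, so that singletons are small and the supports of the vertices of $Q$ are large. We say that a list $(\bm{\ell}_{1},\ldots,\bm{\ell}_{q})$ \emph{serves} a vertex $\bm{\mu}$ of $Q$ if there are nonnegative vectors $\bm{\nu}_{1},\ldots,\bm{\nu}_{q}$ with $\Lambda\bm{\nu}_{t}=\bm{\ell}_{t}$ whose supports are small, lie in the support of $\bm{\mu}$, and have a large union.

Take a division-free circuit with $N$ additions, replace its inputs by affine functions of $\bm{z}$, and assume that it then returns $\mathrm{const}+\varphi(\bm{z})$ near $\bm{z}=\bm{0}$. The two arguments of each addition and the output are $2N+1$ expressions, which we call products. Each has the form
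\[
E=(\text{affine function of }\bm{z})+\sum\nolimits_{t}\alpha_{t}G_{t},\qquad\alpha_{t}>0,
\]
where the $G_{t}$ are results of earlier additions. If the arguments of an addition differ at $\bm{0}$, we replace the addition by the greater argument, which changes nothing near $\bm{0}$. We also delete the additions that the output does not use. Near $\bm{0}$, the increment of every remaining expression is the support function of a polytope, and these polytopes satisfy
\begin{equation}
P(E)=\bm{y}_{E}+\sum\nolimits_{t}\alpha_{t}P(G_{t}),\qquad
P(\max(E,E'))=\operatorname{conv}(P(E)\cup P(E')).
\label{E-rec}
\end{equation}
The polytope of the output is $Q$. A linear map that is constant on a Minkowski sum or a convex hull is constant on its parts, so $\Lambda$ is constant on each of these polytopes.

For each addition $G=\max(E,E')$, translate $P(G)$, $P(E)$ and $P(E')$ by a common vector so that every coordinate has minimum zero on $P(G)$. (Negative input exponents are removed for the same purpose in \cite{Hertrich2024}.) Relations \eqref{E-rec} persist with new vectors $\bm{y}_{E}$, and all polytopes now lie in the nonnegative orthant. Moreover, $\bm{y}_{E}$ consists of the minima of the coordinates on $P(E)$, and hence $\bm{y}_{E}\geq\bm{0}$. We assign to $E$ the list of the values of $\Lambda$ on the polytopes $P(G_{t})$ and on the unit vectors corresponding to the support of $\bm{y}_{E}$.

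Given a vertex $\bm{\mu}$ of $Q$, take the earliest product $E$ for which $P(E)$ has a vertex $\bm{\nu}$ whose support is large and lies in that of $\bm{\mu}$. Such a product exists, since the output qualifies. By \eqref{E-rec}, we have $\bm{\nu}=\bm{y}_{E}+\sum_{t}\alpha_{t}\bm{\nu}_{t}$, where $\bm{\nu}_{t}$ is a vertex of $P(G_{t})$ and therefore of the polytope of an earlier product. The support of $\bm{\nu}_{t}$ lies in that of $\bm{\nu}$, so it is small by the choice of $E$. Thus the list of $E$ serves $\bm{\mu}$, and we have proved the following statement.

\begin{lemma}\label{L-lists}
If a division-free circuit with $N$ additions, whose inputs are affine functions of $\bm{z}$, returns $\mathrm{const}+\varphi(\bm{z})$ near $\bm{0}$, then some $2N+1$ lists serve all vertices of $Q$.
\end{lemma}

Note that multiplications and powers are not counted in the lemma.

\section{Location with Chebyshev Distance}

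We examine problem \eqref{P} with Chebyshev distance in the area \eqref{S}. Put
\begin{gather*}
\rho_{ij}=|c_{i}|/w_{j},\qquad
\alpha_{ij}=\rho_{ij}h_{j}+c_{i}p_{ij},\qquad
\beta_{ij}=\rho_{ij}h_{j}-c_{i}p_{ij},\\
s_{i}=\max\bigl\{\max\nolimits_{j}(c_{i}p_{ij}-|c_{i}|d_{j}),\ \min(c_{i}f_{i},c_{i}g_{i})\bigr\},\\
t_{i}=\max\bigl\{\max\nolimits_{j}(-c_{i}p_{ij}-|c_{i}|d_{j}),\ \min(-c_{i}f_{i},-c_{i}g_{i})\bigr\}.
\end{gather*}
By \cite[Theorem~5]{Krivulin2020}, if the constraints are consistent, then
\begin{equation}
\theta=\max_{i,j,k,l}\max\left\{
\frac{\beta_{ij}+b_{ik}^{\ast}+\alpha_{kl}}{\rho_{ij}+\rho_{kl}},\
\frac{\beta_{ij}+b_{ik}^{\ast}+s_{k}}{\rho_{ij}},\
\frac{t_{i}+b_{ik}^{\ast}+\alpha_{kl}}{\rho_{kl}}
\right\}.
\label{E-theta}
\end{equation}
This solution is division-free, because the sign of $c_{i}$ determines which argument attains the minimum in $s_{i}$ and $t_{i}$.

Points of equal weight can be merged in $O(mn)$ operations by taking the maxima of their $\alpha_{ij}$ and $\beta_{ij}$. We therefore assume in this section that the weights are distinct. Let $r(\rho)$ be the number of pairs $(i,j)$ with $\rho_{ij}=\rho$, and define
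\[
K=\sum_{\rho,\rho'}\min\{r(\rho),r(\rho')\},
\]
where $\rho$ and $\rho'$ run independently over the distinct values of $\rho_{ij}$. Since $1\leq r(\rho)\leq n$ and $\sum_{\rho}r(\rho)=mn$, we have $m^{2}n\leq K\leq m^{2}n^{2}$.

\subsection{Construction of a Solution}

After $\bm{B}^{\ast}$ is found, $O(mn^{2})$ operations give the second and third terms in \eqref{E-theta}, as well as all the values
\[
A_{i}(\rho')=\max_{(k,l):\,\rho_{kl}=\rho'}(b_{ik}^{\ast}+\alpha_{kl}),\qquad
A'_{k}(\rho)=\max_{(i,j):\,\rho_{ij}=\rho}(\beta_{ij}+b_{ik}^{\ast}).
\]
Among the first terms with $\rho_{ij}=\rho$ and $\rho_{kl}=\rho'$, the greatest numerator is
\[
\max_{(i,j):\,\rho_{ij}=\rho}(\beta_{ij}+A_{i}(\rho'))
=\max_{(k,l):\,\rho_{kl}=\rho'}(A'_{k}(\rho)+\alpha_{kl}).
\]
Using the shorter side for each pair $(\rho,\rho')$, we obtain a division-free solution of size $O(K+mn^{2}+n^{3})$.

\subsection{Optimality of the Solution}

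Let $n\geq2$, and take any division-free direct solution with $N$ additions. Split the coordinates into nonempty sets $I$ and $I'$. With a large constant $M$ and variables $z_{ij}$, $z'_{ik}$ near zero, choose the inputs
\[
c_{i}p_{ij}=-\rho_{ij}-z_{ij},\qquad
c_{k}p_{kl}=\rho_{kl}+z_{kl},\qquad
b_{ik}=z'_{ik}\qquad(i\in I,\ k\in I').
\]
Set all other entries of $\bm{B}$ to $-M$, and put $h_{j}=0$, $d_{j}=M$, $f_{i}=-M$, $g_{i}=M$. The point with $c_{i}x_{i}=1$ on $I$ and $x_{k}=0$ on $I'$ is feasible.

At $\bm{z}=\bm{0}$, the first terms in \eqref{E-theta} with $i\in I$ and $k\in I'$ equal $1$, and all other terms are smaller. For such $i,k$ we have $b_{ik}^{\ast}=z'_{ik}$, because any other path from $i$ to $k$ contains an entry $-M$. Hence, near $\bm{0}$,
\[
\theta=1+\max_{i\in I,\,k\in I',\,j,\,l}\frac{z_{ij}+z'_{ik}+z_{kl}}{\rho_{ij}+\rho_{kl}}.
\]
Let $Q$ be the convex hull of the coefficient vectors of these fractions. None of their supports contains another, so each quadruple $(i,j,k,l)$ gives a vertex.

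Call a set of variables large if it contains some $z_{ij}$ with $i\in I$ and some $z_{kl}$ with $k\in I'$. For a vector $\bm{\nu}$ with entries $\nu_{ij}$ and $\nu'_{ik}$, let $\Lambda\bm{\nu}$ consist of $\omega=\sum_{i,j}\rho_{ij}\nu_{ij}$, where $i$ runs over all coordinates, and of
\[
v_{i}=\sum_{j}\nu_{ij}-\sum_{k\in I'}\nu'_{ik}\quad(i\in I),\qquad
v_{k}=\sum_{i\in I}\nu'_{ik}-\sum_{l}\nu_{kl}\quad(k\in I').
\]
On $Q$, we have $\omega=1$ and $v_{1}=\cdots=v_{n}=0$, so Lemma~\ref{L-lists} applies.

Suppose that $\bm{\nu}\geq\bm{0}$ has a small support inside that of the vertex $(i,j,k,l)$. Then $\nu_{ij}\nu_{kl}=0$, and the sum $v=v_{1}+\cdots+v_{n}$ equals $\nu_{ij}-\nu_{kl}$. Consequently,
\[
\rho_{ij}=\omega/v\quad\text{if }v>0,\qquad\rho_{kl}=-\omega/v\quad\text{if }v<0.
\]
A list that serves a vertex has an entry with $v>0$ and an entry with $v<0$. Therefore, all vertices served by this list have the same $\rho=\rho_{ij}$ and the same $\rho'=\rho_{kl}$. Furthermore, the entry with $v>0$ has some component $v_{e}\ne0$, which forces $e\in\{i,k\}$. If $e\in I$, then $i=e$, the index $j$ is determined by $\rho$, and at most $r(\rho')$ choices remain for $(k,l)$. If $e\in I'$, there are at most $r(\rho)$ vertices in the same way.

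Give each quadruple $(i,j,k,l)$ the mass $1/\max\{r(\rho_{ij}),r(\rho_{kl})\}$. We have shown that one list serves vertices of total mass at most $1$. All $m^{2}n^{2}$ quadruples together have mass $K$. Those with $i=k$ have mass at most $m^{2}n$, and the others have mass at least $m^{2}(n-1)\geq m^{2}n/2$, and hence at least $K/3$. A uniformly random split puts $i$ in $I$ and a given $k\ne i$ in $I'$ with probability $1/4$. Thus, for some split, the vertices of $Q$ have mass at least $K/12$, which yields $2N+1\geq K/12$.

The two bounds combine as follows.

\begin{theorem}\label{T-cheb}
Let $n\geq2$ and let the weights be distinct. Every division-free direct solution of problem \eqref{P} with Chebyshev distance in the area \eqref{S} has at least $K/24-1/2$ additions. There is such a solution of size $O(K+mn^{2}+n^{3})$. For $m\geq n$, the least size is therefore $\Theta(K)$, with absolute constants.
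\end{theorem}

The extreme values of $K$ correspond to the two cases treated in \cite{Krivulin2020}.

\begin{corollary}
Let $m\geq n\geq2$ and let the weights be distinct. The least size of a division-free direct solution is $\Theta(m^{2}n)$ if all $c_{i}=1$, and $\Theta(m^{2}n^{2})$ if all the ratios $|c_{i}|/w_{j}$ are distinct.
\end{corollary}

\section{Location with Rectilinear and Other Polyhedral Distances}

We now fix a convex polyhedron $S$ with more than one point, and a distance
\[
\mathrm{d}(\bm{x},\bm{p})=\max_{\bm{\sigma}\in\Sigma}\bm{\sigma}^{T}(\bm{x}-\bm{p}),
\]
where $\Sigma$ is the vertex set of a full-dimensional polytope symmetric about the origin. The Chebyshev distance has $\Sigma=\{\pm\bm{e}_{1},\ldots,\pm\bm{e}_{n}\}$, and the rectilinear distance has $\Sigma=\{-1,1\}^{n}$. Constants in the estimates may now depend on $\Sigma$ and $S$.

A family of half-spaces $\bm{\sigma}^{T}\bm{x}\leq y$ with $\bm{\sigma}\in\Sigma$ is called \emph{critical} if it has no common point in $S$, while each proper subfamily has one. Its normals are necessarily distinct. Let $\eta$ be the largest size of a critical family; for $S=\mathbb{R}^{n}$, Helly numbers of this kind are classical \cite{Boltyanski1997}. Helly's theorem gives $\eta\leq n+1$. Two disjoint half-spaces with opposite normals, both meeting $S$, form a critical family, so $\eta\geq2$.

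\subsection{Solution for the General Case}

For $T\subseteq\Sigma$, let $D_{T}$ be the set of $\bm{y}\in\mathbb{R}^{T}$ for which the system $\bm{\sigma}^{T}\bm{x}\leq y_{\sigma}$, $\bm{\sigma}\in T$, has a solution in $S$. This is a nonempty polyhedron that is closed under increasing coordinates. It is thus full-dimensional, and its facet inequalities have the form $\bm{\lambda}^{T}\bm{y}\geq\gamma$ with $\bm{\lambda}\geq\bm{0}$.

Put $u_{j}=1/w_{j}$ and $a_{\sigma j}=u_{j}h_{j}-\bm{\sigma}^{T}\bm{p}_{j}$. To include the distance bounds, also put $u_{0}=0$ and $a_{\sigma0}=\max_{j}(-d_{j}-\bm{\sigma}^{T}\bm{p}_{j})$. Then $\theta\leq\tau$ if and only if the vector with entries $y_{\sigma}=\min_{0\leq j\leq m}(u_{j}\tau-a_{\sigma j})$ belongs to $D_{\Sigma}$. By the definition of $\eta$, it suffices to test the facet inequalities of the sets $D_{T}$ with $|T|\leq\eta$. Solving these for $\tau$, we find that, under consistent constraints,
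\begin{equation}
\theta=\max_{(T,\bm{\lambda},\gamma)}\ \max_{(j_{\sigma})}\
\frac{\gamma+\sum_{\bm{\sigma}\in T}\lambda_{\sigma}a_{\sigma j_{\sigma}}}{\sum_{\bm{\sigma}\in T}\lambda_{\sigma}u_{j_{\sigma}}}.
\label{E-gen}
\end{equation}
The outer maximum is over these finitely many inequalities, from which we drop the indices with $\lambda_{\sigma}=0$. The inner one is over all nonzero tuples in $\{0,\ldots,m\}^{T}$. Only $O(m^{\eta-1})$ terms contain an expression $a_{\sigma0}$, which has length $O(m)$. Hence \eqref{E-gen} is a division-free formula of size $O(m^{\eta})$.

\subsection{Optimality of the Solution}\label{S-opt}

Take a critical family with normals $T$, where $|T|\geq2$. Its right-hand side violates a facet inequality $\bm{\lambda}^{T}\bm{y}\geq\gamma$ of $D_{T}$. All entries of $\bm{\lambda}$ are positive, because a sufficient increase of any one right-hand side restores feasibility.

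Let $\bm{y}^{0}$ be a point in the relative interior of this facet. For some $\varepsilon>0$ and all $\bm{\delta}$ with $\|\bm{\delta}\|_{\infty}\leq\varepsilon$, we have $\bm{y}^{0}+\bm{\delta}\in D_{T}$ exactly when $\bm{\lambda}^{T}\bm{\delta}\geq0$. These $\bm{\delta}$ form a polytope. Choose a solution in $S$ of the system corresponding to each of its vertices, and let $X$ be the convex hull of these solutions. Then the bounded set $X\subseteq S$ contains a solution for every such $\bm{\delta}$.

For $\bm{\sigma}\in T$, choose $\bm{q}_{\sigma}$ such that $\bm{\sigma}^{T}\bm{q}_{\sigma}=1>\bm{\sigma}'^{T}\bm{q}_{\sigma}$ for all other $\bm{\sigma}'\in\Sigma$. Take disjoint nonempty classes $J_{\sigma}\subseteq\{1,\ldots,m\}$, and put
\[
\bm{p}_{j}=(y_{\sigma}^{0}-Lu_{j}-z_{j}/\lambda_{\sigma})\bm{q}_{\sigma},\qquad j\in J_{\sigma}.
\]
Place any remaining points at the origin, and set $h_{j}=0$ and $d_{j}=M$. Let $L$ be large, $M$ larger still, and $\bm{z}$ small. Then, on $X$, the distance bounds hold, the points at the origin contribute less than $L-1$ to the objective function, and $\mathrm{d}(\bm{x},\bm{p}_{j})=\bm{\sigma}^{T}(\bm{x}-\bm{p}_{j})$ for $j\in J_{\sigma}$. Outside $X$, the last relation holds with the sign $\geq$.

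The inequalities $w_{j}\bm{\sigma}^{T}(\bm{x}-\bm{p}_{j})\leq L+\tau$ for $j\in J_{\sigma}$ amount to
\[
\bm{\sigma}^{T}\bm{x}\leq y_{\sigma}^{0}+\delta_{\sigma},\qquad
\delta_{\sigma}=\min_{j\in J_{\sigma}}(u_{j}\tau-z_{j}/\lambda_{\sigma}).
\]
For small $\tau$ and $\bm{z}$, we therefore have $\theta\leq L+\tau$ if and only if $\bm{\lambda}^{T}\bm{\delta}\geq0$. With $\tilde{u}_{j}=\lambda_{\sigma}u_{j}$ for $j\in J_{\sigma}$, this gives, near $\bm{z}=\bm{0}$,
\begin{equation}
\theta=L+\max_{(j_{\sigma})\in\prod J_{\sigma}}\frac{\sum_{\bm{\sigma}\in T}z_{j_{\sigma}}}{\sum_{\bm{\sigma}\in T}\tilde{u}_{j_{\sigma}}}.
\label{E-local}
\end{equation}

We now take $|T|=\eta$ and apply Lemma~\ref{L-lists} to the convex hull $Q$ of the coefficient vectors in \eqref{E-local}. As before, each tuple gives a vertex. Call a set large if it meets every class. Let $\Lambda\bm{\nu}$ consist of $\omega=\sum_{j}\tilde{u}_{j}\nu_{j}$ and of the pairwise differences of the class sums $\sum_{j\in J_{\sigma}}\nu_{j}$. On $Q$, we have $\omega=1$, and the differences vanish.

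A nonnegative vector with small support has a zero class sum, so all its class sums are determined by $\Lambda\bm{\nu}$. Consider a list that serves some vertex, and fix $\bm{\sigma}\in T$. The list has an entry with a positive sum in the class $J_{\sigma}$. By the value of $\omega$ in this entry, all tuples served by the list satisfy one equation
\begin{equation}
\sum_{\bm{\sigma}'\in T'}\frac{\xi_{\sigma'}}{w_{j_{\sigma'}}}=\omega,\qquad
\bm{\sigma}\in T'\subsetneq T,\quad\xi_{\sigma'}>0.
\label{E-dioph}
\end{equation}
If no such equation admits more than $C$ values of $j_{\sigma}$, then a list serves at most $C^{\eta}$ vertices. For a division-free solution with $N$ additions, it follows that
\[
2N+1\geq C^{-\eta}\prod_{\bm{\sigma}\in T}|J_{\sigma}|.
\]

We bound $C$ under three assumptions on the weights that occur in the classes. Write $r=|T'|<\eta$.

First, if $\eta=2$ and the weights are distinct, then $r=1$ and $C=1$.

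Second, suppose that the weights are algebraically independent over $\mathbb{Q}$, and that \eqref{E-dioph} has $r+1$ solutions with distinct $j_{\sigma}$. The vector of the corresponding $r+1$ numbers $1/w_{j_{\sigma}}$ lies in the span of $r$ vectors, namely the vector of ones and those formed from the other classes in $T'$. Their entries belong to the field generated by the weights outside $J_{\sigma}$, so a nonzero linear form over this field annihilates them. The $r+1$ numbers are then linearly dependent over this field, a contradiction. Hence $C<\eta$.

Third, suppose that the weights are distinct primes in an interval $[W,W^{2}]$ with $W\geq\eta$. Regard all the tuples satisfying \eqref{E-dioph} as defining a homogeneous linear system for the $r+1$ unknowns $\xi_{\sigma'}$ and $\omega$. After clearing denominators, its coefficients are integers of absolute value at most $W^{2r}$, and its rank is at most $r$. By Cramer's rule, its solution space has a basis of integer vectors with entries at most $r!\,W^{2r^{2}}\leq W^{2r^{2}+r}$ in absolute value. Some basis vector has $\xi_{\sigma}\ne0$. Since the primes in a tuple are distinct, every admissible $w_{j_{\sigma}}$ divides this integer. Hence $C\leq2r^{2}+r\leq2\eta^{2}$.

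Dividing the suitable weights into $\eta$ nearly equal classes, we arrive at the next result.

\begin{theorem}\label{T-helly}
For all weights, \eqref{E-gen} is a division-free direct solution of size $O(m^{\eta})$. Suppose that some $m_{0}$ of the weights satisfy one of the following conditions:
\begin{enumerate}
\item they are distinct, and $\eta=2$;
\item they are algebraically independent over $\mathbb{Q}$;
\item they are distinct primes in an interval $[W,W^{2}]$ with $W\geq\eta$.
\end{enumerate}
Then every division-free direct solution has $\Omega(m_{0}^{\eta})$ additions, even if it is only required to be correct for zero addends and inactive distance bounds.
\end{theorem}

Thus the least size is $\Theta(m^{\eta})$ for almost all weights, and also when the weights are the first $m$ primes. For $w_{j}=j$ it is $\Omega((m/\log m)^{\eta})$, by the prime number theorem.

Note that distinctness alone does not suffice when $\eta>2$. Let $w_{j}=1/j$, and let $\Sigma$ and $S$ be rational, so that each $\bm{\lambda}$ can be taken integral. The partial sums of the denominators in \eqref{E-gen} then have $O(m)$ values. Adding one index at a time, and keeping the greatest numerator for each value, gives a division-free solution of size $O(m^{2})$.

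\subsection{Particular Distances and Location Areas}

Consider first the Chebyshev distance. The argument here is the one used for majority operations in \cite{Baker1975}. Suppose that $S$ is defined by inequalities $\alpha x_{i}+\beta x_{k}\leq\gamma$. Take three points of $S$ and their coordinatewise median $\bm{x}$. At least two of the points have the first term not less than $\alpha x_{i}$, and at least two have the second term not less than $\beta x_{k}$. One point has both properties, and so $\bm{x}\in S$.

If a critical family had three or more members, we could omit three of them in turn and obtain three points of $S$. Each member bounds a single coordinate and contains at least two of these points, so it contains their median. This contradiction shows that $\eta=2$.

Conversely, let $\eta=2$ and $\bm{x}\notin S$. The $2n$ coordinate half-spaces whose intersection is $\{\bm{x}\}$ include a critical family, which involves at most two coordinates. The projection of $\bm{x}$ onto these coordinates lies outside the projection of $S$. Thus $S$ is the intersection of the cylinders over such projections, which are polyhedra.

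\begin{corollary}
The Chebyshev problem in a polyhedron $S$ has division-free direct solutions of size $O(m^{2})$ for all weights if and only if $S$ can be defined by linear inequalities with at most two variables each. Otherwise, almost all weights require $\Omega(m^{3})$ additions.
\end{corollary}

In the plane, the substitution $(x_{1}+x_{2},x_{2}-x_{1})$ turns rectilinear distance into Chebyshev distance, and so $\eta=2$ for every $S$. For $n\geq3$, let $\bm{\sigma}_{0}=(1,\ldots,1)^{T}$ and $\bm{\sigma}_{i}=2\bm{e}_{i}-\bm{\sigma}_{0}$. The vectors $\bm{\sigma}_{1},\ldots,\bm{\sigma}_{n}$ have determinant $2^{n-1}(2-n)\ne0$, and
\[
(n-2)\bm{\sigma}_{0}+\bm{\sigma}_{1}+\cdots+\bm{\sigma}_{n}=\bm{0}.
\]
Hence any $n$ of the $n+1$ vectors are independent. If $\bm{x}^{0}$ is an interior point of $S$, the half-spaces $\bm{\sigma}_{i}^{T}(\bm{x}-\bm{x}^{0})\leq-\varepsilon$ form a critical family for small $\varepsilon>0$, and $\eta=n+1$.

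\begin{corollary}
Let $S$ have an interior point. For almost all weights, the least size of a division-free direct solution of the rectilinear problem is $\Theta(m^{2})$ if $n=2$, and $\Theta(m^{n+1})$ if $n\geq3$.
\end{corollary}

\section{Solutions with Division}

We now allow negative exponents everywhere, so that minima, differences and absolute values each cost a bounded number of operations.

\subsection{Solutions without Reuse of Results}

We adapt the counting of restrictions due to Nechiporuk \cite{Nechiporuk1966} and Kalorkoti \cite{Kalorkoti1985}. Let the weights be distinct, and let a formula be a direct solution. Make the substitution of Section~\ref{S-opt} for a critical family of size two, with classes $J$ and $J'$ of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Each leaf of the formula becomes an affine function of at most one variable.

Fix $j\in J$, and set the other variables in $J$ to zero. The numbers $\kappa_{l}=1/(\tilde{u}_{j}+\tilde{u}_{l})$, $l\in J'$, are distinct. For a small $\varepsilon>0$, put $z_{l}=-\varepsilon\kappa_{l}$ for all $l\in J'$. At $z_{j}=2\varepsilon\kappa_{l}$, the maximum in \eqref{E-local} is then attained only by the pair $(j,l)$, and this remains true under small changes of the variables in $J'$. Under these changes, the vector of values of the formula at the $|J'|$ points $z_{j}=2\varepsilon\kappa_{l}$ fills an open subset of $\mathbb{R}^{J'}$.

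Suppose that $r$ leaves depend on $z_{j}$; clearly $r\geq1$. The paths from these leaves to the output form a tree with $r-1$ branching operations and $2r-1$ possibly empty chains. An operation in a chain is a power, or has one argument independent of $z_{j}$. By induction on its length, a chain acts as
\[
y\longmapsto\min\{\max\{\alpha y+\gamma_{1},\gamma_{2}\},\gamma_{3}\},
\]
where $\alpha$ is fixed by the formula and only $\gamma_{1},\gamma_{2},\gamma_{3}$ depend on the other variables. These parameters can be taken finite, since we evaluate at finitely many points.

The above vector of values therefore lies in the image of one piecewise linear map defined on $\mathbb{R}^{3(2r-1)}$. This image contains an open set only if $6r\geq|J'|$. Summing over $j\in J$ gives the following bound.

\begin{theorem}\label{T-formula}
For any polyhedral distance, any polyhedron $S$ with more than one point, and any distinct weights, a formula that is a direct solution has at least $\lfloor m^{2}/4\rfloor/6$ leaves, even if it uses division. If $\eta=2$, the least size of such a formula is $\Theta(m^{2})$.
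\end{theorem}

\subsection{Solutions with Reuse of Results}

We construct a circuit of size $O(m\log^{3}m)$ for
\begin{equation}
\psi=\max_{j,l}\frac{a_{j}+a'_{l}}{u_{j}+u'_{l}},
\label{E-psi}
\end{equation}
where $u_{j},u'_{l}$ are any fixed positive numbers and each index takes at most $m$ values. After merging equal denominators within each group, we assume that the $u_{j}$ are distinct, and so are the $u'_{l}$. The value $\psi$ is the root of the decreasing function $\Phi=F+F'$, where
\[
F(\tau)=\max_{j}(a_{j}-u_{j}\tau),\qquad F'(\tau)=\max_{l}(a'_{l}-u'_{l}\tau).
\]

The plan follows Megiddo's parametric search \cite{Megiddo1983}. A circuit, however, can neither branch nor choose an exponent according to its inputs, and we need a continuous substitute for each of these steps. We use two known facts. Sorting $q$ numbers takes $O(q\log^{2}q)$ operations $\max$ and $\min$ \cite{Batcher1968}. Multiplying a vector by a fixed Cauchy matrix $(1/(\xi_{j}+\xi'_{l}))$ with at most $q$ rows and columns takes $O(q\log^{2}q)$ ordinary summations and products with constants \cite{Gerasoulis1988}. The latter algorithm forms the numerator of $\sum_{j}z_{j}/(\xi_{j}+t)$ and evaluates it at the points $\xi'_{l}$ by fast polynomial arithmetic. Every step is linear in $\bm{z}$ once the nodes are fixed.

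\paragraph{Narrowing an enclosure.}
An \emph{enclosure} is an interval $[\tau_{-},\tau_{+}]\ni\psi$ whose ends have been computed. All slopes of $\Phi$ are at most $-\mu$, where $\mu=\min_{j}u_{j}+\min_{l}u'_{l}$. For any computed $x$, the interval between $x$ and $x+\Phi(x)/\mu$ is therefore an enclosure, obtained in $O(m)$ operations. With $x=0$, this gives an initial enclosure.

Given an enclosure and $O(m)$ computed numbers, we find an enclosure inside it whose interior contains none of them. Repeat entries to make their number $2h-1$, with $h$ a power of two, and sort them as $x_{1}\leq\cdots\leq x_{2h-1}$. Intersect the enclosure with the one obtained from $x_{h}$, and denote the result again by $[\tau_{-},\tau_{+}]$. Put
\[
\tilde{x}_{i}=\min\{\max\{x_{i},\tau_{-}\},\tau_{+}\},\qquad
x'_{i}=\tilde{x}_{i}+\tilde{x}_{h+i}-\tilde{x}_{h},
\]
where $x'_{i}$ is defined for $1\leq i<h$. The number $\tilde{x}_{h}$ is an end of the enclosure. If it equals $\tau_{-}$, then $\tilde{x}_{i}=\tau_{-}$ for $i\leq h$, and $x'_{i}=\tilde{x}_{h+i}$. If it equals $\tau_{+}$, then $x'_{i}=\tilde{x}_{i}$. In both cases, the new list is sorted, has length $h-1$, and retains every entry interior to the enclosure. After $O(\log m)$ repetitions the list is empty. The total cost, including the sorting, is $O(m\log^{2}m)$.

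\paragraph{Selecting an exponent.}
Let $(\xi_{j})$ and $(\xi'_{l})$ be fixed families, each of at most $q$ distinct reals, with all $\xi_{j}+\xi'_{l}>0$. Suppose that we have computed numbers
\begin{equation}
\Delta\geq0,\qquad P=\xi_{j_{0}}\Delta,\qquad P'=\xi'_{l_{0}}\Delta,\qquad0\leq z\leq P+P',
\label{E-select}
\end{equation}
where $j_{0}$ and $l_{0}$ depend on the inputs. We need $z/(\xi_{j_{0}}+\xi'_{l_{0}})$. With a large constant $M$, compute
\begin{gather*}
z_{j}=\max\{0,\,z-M|P-\xi_{j}\Delta|\},\qquad
y_{l}=\sum_{j}\frac{z_{j}}{\xi_{j}+\xi'_{l}},\\
y=\max_{l}\,(y_{l}-M|P'-\xi'_{l}\Delta|).
\end{gather*}
Since $z$ is at most a fixed multiple of $\Delta$, and the $\xi_{j}$ are distinct, we have $z_{j_{0}}=z$ and $z_{j}=0$ for $j\ne j_{0}$. Hence $y_{l}=z/(\xi_{j_{0}}+\xi'_{l})$, which is nonnegative and again at most a fixed multiple of $\Delta$. The terms of $y$ with $l\ne l_{0}$ are thus nonpositive, and $y=y_{l_{0}}$ is the required value. This includes the case $\Delta=0$, in which all the numbers vanish. The cost is $O(q\log^{2}q)$.

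\paragraph{Merging blocks.}
Order the affine functions in $F$ by decreasing $u_{j}$, and divide them into consecutive blocks, initially singletons. We maintain an enclosure on which the maximum over each block coincides with one function of that block.

In one round, we pair adjacent blocks, leaving at most one unpaired. Let $F_{1}$ and $F_{2}$ be the maxima over the blocks of a pair. On the enclosure, they have slopes $-u_{j_{0}}$ and $-u_{j_{1}}$ with $u_{j_{0}}>u_{j_{1}}$. The numbers
\begin{gather*}
\Delta=\tau_{+}-\tau_{-},\qquad P=F_{1}(\tau_{-})-F_{1}(\tau_{+}),\qquad P'=F_{2}(\tau_{+})-F_{2}(\tau_{-}),\\
z=\min\bigl\{\max\{F_{1}(\tau_{-})-F_{2}(\tau_{-}),0\},\,P+P'\bigr\}
\end{gather*}
satisfy \eqref{E-select}, where the first family consists of the $u_{j}$ in the first block, and the second of the $-u_{j}$ in the second block. We can therefore compute $x=\tau_{-}+z/(u_{j_{0}}-u_{j_{1}})$. If $F_{1}-F_{2}$ changes sign inside the enclosure, it does so at $x$.

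Narrow the enclosure with the numbers $x$ from all pairs. The maintained property then holds for the merged blocks. A round costs $O(m\log^{2}m)$, and after $O(\log m)$ rounds $F$ coincides with one of its affine functions on the enclosure. We treat $F'$ in the same way.

Finally, the numbers $P=F(\tau_{-})-F(\tau_{+})$, $P'=F'(\tau_{-})-F'(\tau_{+})$ and $z=\Phi(\tau_{-})$, with the current width $\Delta$, satisfy \eqref{E-select} for the families $(u_{j})$ and $(u'_{l})$, because $\Phi(\tau_{-})\geq0\geq\Phi(\tau_{+})$. One more selection yields
\[
\psi=\tau_{-}+z/(u_{j_{0}}+u'_{l_{0}}),
\]
which completes the construction.

For each pair $(i,k)$, the maximum of the first terms in \eqref{E-theta} has the form \eqref{E-psi}. In \eqref{E-gen}, fix an inequality and the set of $\bm{\sigma}$ with $j_{\sigma}=0$. If a single index remains, the maximum has $m$ terms. Otherwise, split the remaining indices into two nonempty groups of size at most $\lceil\eta/2\rceil$, and regard the tuple in each group as one index. This again gives \eqref{E-psi}, with $m^{\lceil\eta/2\rceil}$ in place of $m$. We have obtained the following result.

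\begin{theorem}\label{T-division}
For $m\geq2$ and arbitrary positive real weights, problem \eqref{P} has a direct solution of size
\begin{enumerate}
\item $O(n^{3}+n^{2}m\log^{3}m)$ for Chebyshev distance in the area \eqref{S};
\item $O(m^{\lceil\eta/2\rceil}\log^{3}m)$ for a fixed polyhedral distance and a fixed polyhedron $S$ with more than one point.
\end{enumerate}
\end{theorem}

Since $\theta$ depends on every point, these bounds are optimal in $m$ up to the logarithmic factor in the first case, and in the second case when $\eta=2$. Note that the exponents in the construction can be large and are prepared in advance. The theorem concerns the size of an exact expression, and makes no claim about numerical stability.

\section{Conclusions}

The paper has studied the size of direct solutions of weighted minimax location problems. For division-free solutions, we have found the optimal order in both $m$ and $n$ for the constrained Chebyshev problem with $m\geq n\geq2$. For any fixed polyhedral distance and area, and generic weights, we have identified the exponent of $m$ with a Helly number.

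For Chebyshev location in the area \eqref{S} with fixed $n\geq2$, and for rectilinear location in a convex polygon, distinct weights force quadratic size if either division or the reuse of results is forbidden. When both are allowed, almost linear size is attainable.

Two gaps remain for $\eta\geq3$ and generic weights. The least size of a formula with division lies between orders $m^{2}$ and $m^{\eta}$, and that of a circuit with division lies between orders $m$ and $m^{\lceil\eta/2\rceil}\log^{3}m$. Rectilinear location in three dimensions is the first case to examine.

\begin{thebibliography}{99}

\bibitem{Baker1975}
K.~A. Baker and A.~F. Pixley.
Polynomial interpolation and the Chinese remainder theorem for algebraic systems.
\emph{Math. Z.}, 143:165--174, 1975.

\bibitem{Batcher1968}
K.~E. Batcher.
Sorting networks and their applications.
In \emph{Proc. AFIPS Spring Joint Computer Conference}, pages 307--314, 1968.

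\bibitem{Boltyanski1997}
V.~Boltyanski, H.~Martini, and P.~S. Soltan.
\emph{Excursions into Combinatorial Geometry}.
Springer, 1997.

\bibitem{Elzinga1972}
J.~Elzinga and D.~W. Hearn.
Geometrical solutions for some minimax location problems.
\emph{Transp. Sci.}, 6:379--394, 1972.

\bibitem{Fomin2016}
S.~Fomin, D.~Grigoriev, and G.~Koshevoy.
Subtraction-free complexity, cluster transformations, and spanning trees.
\emph{Found. Comput. Math.}, 16:1--31, 2016.

\bibitem{Francis1972}
R.~L. Francis.
A geometrical solution procedure for a rectilinear distance minimax location problem.
\emph{AIIE Trans.}, 4:328--332, 1972.

\bibitem{Gerasoulis1988}
A.~Gerasoulis.
A fast algorithm for the multiplication of generalized Hilbert matrices with vectors.
\emph{Math. Comp.}, 50:179--188, 1988.

\bibitem{Heidergott2006}
B.~Heidergott, G.~J. Olsder, and J.~van der Woude.
\emph{Max Plus at Work}.
Princeton University Press, 2006.

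\bibitem{Hertrich2024}
C.~Hertrich and G.~Loho.
Neural networks and (virtual) extended formulations.
arXiv:2411.03006.

\bibitem{Hertrich2026}
C.~Hertrich and M.~Stargalla.
Tropical circuits with scalar multiplication gates.
arXiv:2607.11540, 2026.

\bibitem{Jerrum1982}
M.~Jerrum and M.~Snir.
Some exact complexity results for straight-line computations over semirings.
\emph{J. ACM}, 29:874--897, 1982.

\bibitem{Jukna2023}
S.~Jukna.
\emph{Tropical Circuit Complexity}.
Springer, 2023.

\bibitem{Kalorkoti1985}
K.~A. Kalorkoti.
A lower bound for the formula size of rational functions.
\emph{SIAM J. Comput.}, 14:678--687, 1985.

\bibitem{Krivulin2014}
N.~Krivulin.
Complete solution of a constrained tropical optimization problem with application to location analysis.
arXiv:1311.2795.

\bibitem{Krivulin2017}
N.~Krivulin.
Using tropical optimization to solve constrained minimax single-facility location problems with rectilinear distance.
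arXiv:1511.07549.

\bibitem{Krivulin2020}
N.~Krivulin.
Algebraic solution of minimax single-facility constrained location problems with Chebyshev and rectilinear distances.
arXiv:1810.10255.

\bibitem{Megiddo1983}
N.~Megiddo.
Applying parallel computation algorithms in the design of serial algorithms.
\emph{J. ACM}, 30:852--865, 1983.

\bibitem{Megiddo1984}
N.~Megiddo.
Linear programming in linear time when the dimension is fixed.
\emph{J. ACM}, 31:114--127, 1984.

\bibitem{Nechiporuk1966}
E.~I. Nechiporuk.
A Boolean function.
\emph{Soviet Math. Dokl.}, 7:999--1000, 1966.

\end{thebibliography}

\end{document}
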